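\documentclass{article}

\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\X}{\mathscr{X}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Poi}{Poisson}
\DeclareMathOperator{\var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Doubly-monotone likelihood approximations for CTMCs via soft truncation of the exponential series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact pseudo-marginal inference for a continuous-time Markov chain (CTMC) on an infinite space can be built on doubly-monotone approximations to the matrix exponential, which increase with both the state-space truncation and the computational effort. The skeletoid of Biron-Lattes, Bouchard-C\^ot\'e and Campbell is one such approximation. It reaches error $\epsilon$ after about $2\log_2\lambda+\log_2(1/\epsilon)$ matrix multiplications, where $\lambda$ is the largest jump rate times the elapsed time. For any $\eta>0$, we construct a doubly-monotone approximation for the same class of chains that needs only
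\[
\max\left\{(1+\eta)\log_2\lambda,\ O\!\left(\frac{(\log\log(1/\epsilon))^2}{\log\log\log(1/\epsilon)}\right)\right\}
\]
multiplications, and whose error bound extends to unbounded rates. We prove that this cost is within a constant factor of that of the best polynomial method, monotone or not, and that the coefficient of $\log_2\lambda$ cannot be less than one. The main tool converts any cheap polynomial approximation of $e^z$ into one whose coefficients all lie between zero and those of $e^z$.
\end{abstract}

\section{Introduction}

A continuous-time Markov chain (CTMC) moves through a countable set $\X$ by jumps whose intensities are collected in a rate matrix $Q$. In models of epidemics, ecosystems and chemical reactions, the state is a vector of counts with no upper limit, and the jump rates grow with the counts. In the Schl\"ogl model, for instance, the rate of leaving state $x$ is cubic in $x$. The transition probabilities of such chains are rarely available in closed form, so the likelihood of discrete observations cannot be evaluated.

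Exact Bayesian inference is still possible through the \emph{pseudo-marginal} method \citep{ar09}, which asks only for a non-negative unbiased estimate of the likelihood. \citet{ghs17} obtain one by exponentiating the restrictions of $Q$ to growing finite sets and debiasing the resulting increasing sequence. \citet{bbc21} show that these exponentials can be replaced by \emph{doubly-monotone} approximations: lower bounds that increase when either the finite set or the amount of computation grows. Their main construction, the \emph{skeletoid}, has this property for every non-explosive chain. After $s$ matrix multiplications its error is about $\lambda^22^{-s-1}$, where $\lambda$ is the largest jump rate times the elapsed time. Each further bit of accuracy therefore costs one multiplication.

Much faster approximations of the exponential exist if monotonicity is dropped. For a scalar argument, $O(\log^2 n)$ arithmetic operations give $n$ bits \citep{ahrendt99}. Such methods depend on cancellation, however, and their errors have no definite sign. This raises the question of how much double monotonicity really costs.

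We show that it costs only a constant factor. Let $T(n)$ be the least number of multiplications with which a polynomial can approximate $e^z$ to $n$ bits on the unit disk. Our main result, Theorem~\ref{thm:main}, gives a doubly-monotone approximation for all non-explosive chains that reaches error $2^{-n}$ with
\[
\max\{(1+\eta)\log_2\lambda,\ C_\eta T(n)\}
\]
matrix multiplications. No polynomial method can improve on this by more than a constant factor. We also prove $T(n)=O(\log^2n/\log\log n)$, which to our knowledge is below the best previous bound even for scalars. For fixed $\lambda$, the error after $s$ multiplications thus drops from order $2^{-s}$ to $\exp(-\exp(c\sqrt{s\log s}))$. The results are asymptotic, and they assume exact arithmetic with precomputed scalar coefficients.

Section~\ref{sec:background} fixes notation and recalls the skeletoid. Section~\ref{sec:main} develops the new approximation, the lower bounds, and the consequences for likelihood estimation. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusions} lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

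\section{Background}\label{sec:background}

This section introduces truncated transition functions, the results that we improve, and our measure of cost. Inequalities between matrices are entry-wise, $\|\cdot\|_\infty$ is the supremum of the absolute row sums, and $\Z_+=\{0,1,\dots\}$.

\subsection{CTMCs and truncated transition functions}

Let $\{X(u)\}_{u\ge0}$ be a CTMC on $\X$ with a conservative, non-explosive rate matrix $Q=(q_{x,y})$, and let $\P_x$ be its law when started at $x$. A non-conservative matrix can be brought to this form by adding an absorbing state. Fix $t>0$. For $S\subseteq\X$, define
\[
M[S]_{x,y}:=\P_x\big(X(t)=y\text{ and }X(u)\in S\text{ for all }u\le t\big).
\]
We pad matrices indexed by $S$ with zeros so that they are indexed by $\X$. If the rates $-q_{x,x}$ are bounded on $S$, the chain killed on leaving $S$ has the bounded generator $Q|_S$, and so
\begin{equation}\label{eq:killed}
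M[S]=e^{tQ|_S}.
\end{equation}

Let $\X_0\subseteq\X_1\subseteq\cdots$ be finite sets with union $\X_\infty:=\X$, and put $M_r(t):=M[\X_r]$. Then $M_r(t)$ increases to the transition function $M(t)=M_\infty(t)$. Let $\mathcal E_r$ be the event that the path stays in $\X_r$ during $[0,t]$, and define
\[
\lambda_r:=t\sup_{x\in\X_r}(-q_{x,x}),\qquad
\lambda^*:=t\sup_{0\le u\le t}(-q_{X(u),X(u)}).
\]
The random variable $\lambda^*$ is almost surely finite, even when $\lambda_\infty=\infty$, because the path visits finitely many states.

\subsection{Doubly-monotone approximations and debiasing}

A collection $\{M_r^{(s)}(t)\}_{r,s\in\Z_+}$ is \emph{doubly monotone} if $M_r^{(s)}(t)\uparrow M_r(t)$ as $s\to\infty$, and $M_r^{(s)}(t)\le M_{r+1}^{(s)}(t)$ for all $r$ and $s$. The skeletoid $\widetilde M_r^{(s)}(t)$ keeps the part of $M_r(t)$ that comes from paths with at most one jump in each of $2^s$ equal subintervals of $[0,t]$. It is obtained by squaring an explicit matrix $s$ times.

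\begin{proposition}[{\citealp[Props.~8--10]{bbc21}}]\label{prop:skeletoid}
The skeletoid is doubly monotone, and $\widetilde M_\infty^{(s)}(t)\uparrow M(t)$. If $\lambda_r<\infty$, then
\[
\|M_r(t)-\widetilde M_r^{(s)}(t)\|_\infty\le\lambda_r^2\,2^{-s-1}+O(\lambda_r^3\,2^{-2s}).
\]
\end{proposition}

Letting $r$ and $s$ grow together gives an increasing sequence, which is debiased as follows. Suppose that $0\le a_r\uparrow\alpha$ and $a_{r+1}-a_r\le ce^{-\rho r}$. Fix $\omega\in\Z_+$ and $0<\beta<2\rho$, and draw $\nu\in\Z_+$ with probabilities $\pi(k)=(1-e^{-\beta})e^{-\beta k}$. The single-term estimator of \citet{rg15}, with offset $\omega$, is
\begin{equation}\label{eq:oste}
\widehat\alpha:=a_\omega+\frac{a_{\omega+\nu+1}-a_{\omega+\nu}}{\pi(\nu)}.
\end{equation}
By \citet[Props.~1--2]{bbc21}, it is non-negative, has mean $\alpha$, and satisfies
\begin{equation}\label{eq:ostevar}
\var(\widehat\alpha)\le\frac{c^2e^{-2\rho\omega}}{(1-e^{-\beta})(1-e^{\beta-2\rho})}.
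\end{equation}

\subsection{Counting matrix multiplications}

We use the non-scalar cost of \citet{ps73}. Starting from $1$ and $z$, one may form real linear combinations for free, and each product costs one unit. Let $\cost(p)$ be the least cost of producing the real polynomial $p$. If $\cost(p)\le s$, then $p(A)$ can be evaluated with $s$ matrix multiplications and $O(s^2+1)$ matrix additions and scalings. We repeatedly use three facts: $\deg p\le2^{\cost(p)}$, the cost of a composition is at most the sum of the costs, and a $k$-th power costs at most $2\log_2k$.

For integers $n\ge1$, define the non-decreasing function
\[
T(n):=\min\big\{\cost(p):\ |p(z)-e^z|\le2^{-n}\text{ for all complex }|z|\le1\big\}.
\]
No sign or monotonicity condition is imposed here.

\section{Double monotonicity at optimal cost}\label{sec:main}

We first bound $T(n)$. We then turn a polynomial that attains $T(n)$ into one with controlled coefficients, and apply the latter to rate matrices.

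\subsection{Unconstrained approximations}

\begin{proposition}\label{prop:T}
We have $T(n)\ge\frac12\log_2n$ and, as $n\to\infty$,
\[
T(n)=O\!\left(\frac{\log^2n}{\log\log n}\right).
\]
Moreover, for each fixed integer $k\ge1$, $T(kn)=O(T(n))$ for $n\ge2$.
\end{proposition}

The upper bound comes from the familiar correction $y\mapsto y\exp(z-\log y)$. Expanding the exponential in this formula to order about $\log n$ multiplies the number of correct bits by $\log n$, at a cost of the same order as one evaluation of the logarithm.

\subsection{Soft truncation of the exponential series}

Uniformization \citep{jensen53} writes $e^{tQ}=e^{-\Lambda}\sum_jA^j/j!$, where $A=\Lambda I+tQ$ is non-negative for $\Lambda$ large enough, and discards the terms beyond some index. This yields a lower bound because each term is multiplied by a weight in $\{0,1\}$. Any weights in $[0,1]$ would serve equally well, and this freedom makes the polynomial far cheaper to evaluate.

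\begin{proposition}\label{prop:soft}
There is an absolute constant $C$ with the following property. For all integers $m\ge0$ and $k\ge1$, there is a polynomial $G(z)=\sum_jW_jz^j/j!$ such that
\[
0\le W_j\le1\quad\text{for all }j,\qquad
W_j\ge1-2^{-k}\quad\text{for }j\le2^m,
\]
and $\cost(G)\le m+C\,T(m+k+1)$.
\end{proposition}

The difficulty lies in the words ``for all $j$''. A polynomial that attains $T(n)$ may have degree as large as $2^{T(n)}$. Its accuracy determines its coefficients only to within $2^{-n}$, which is useless once $1/j!<2^{-n}$, and the cost model has no operation that simply deletes the high-order terms.

We get around this by factoring $e^z=B(z)\cdot e^z/B(z)$, with $B(z)=(1+z/N)^N$ and $N$ large. On the disk of radius $\sqrt N$, the second factor has a cheap approximation whose degree is much smaller than $\sqrt N$. We then modify $B$ so that it damps the growth of this approximation outside the disk. The remaining error in the $j$-th coefficient is tiny \emph{relative to the $j$-th coefficient of $B$}, for every $j$ at once. Adding a small multiple of $B$ therefore repairs all the signs.

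\subsection{The doubly-monotone approximation}

Two further devices are needed. To obtain monotonicity in $r$, we choose $\Lambda$ independently of $r$ and kill the chain at states whose rate exceeds $\Lambda/t$. To obtain monotonicity in the effort, we scale each approximation down slightly, which leaves room for the next one.

Call a pair of integers $(m,n)$ \emph{admissible} if $2\le m\le n\le2^m$. For such a pair, put $\Lambda:=2^m$ and $\sigma:=2^{-m-n}$. Let $G_{m,n}$ be $1-\sigma$ times the polynomial of Proposition~\ref{prop:soft} with parameters $(m+3,\,m+n)$. Its weights satisfy
\begin{equation}\label{eq:weights}
0\le W_j\le1-\sigma\quad\text{for all }j,\qquad
W_j\ge1-2\sigma\quad\text{for }j\le8\Lambda.
\end{equation}
Its cost is at most $m+3+C\,T(5n)$. Since $T(n)\ge1$ for $n\ge2$, Proposition~\ref{prop:T} gives an absolute constant $C_0\ge3$ with
\begin{equation}\label{eq:levelcost}
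\cost(G_{m,n})\le m+C_0T(n).
\end{equation}
For $r\in\Z_+\cup\{\infty\}$, define
\begin{equation}\label{eq:level}
S_{r,m}:=\{x\in\X_r:-tq_{x,x}\le\Lambda\},\qquad
M_r^{(m,n)}(t):=e^{-\Lambda}\,G_{m,n}\big(\Lambda I+tQ|_{S_{r,m}}\big).
\end{equation}

\begin{proposition}\label{prop:level}
Let $(m,n)$ be admissible and let $r\le r'\le\infty$.
\begin{enumerate}
\item[(a)] $0\le M_r^{(m,n)}(t)\le M_r(t)$ and $M_r^{(m,n)}(t)\le M_{r'}^{(m,n)}(t)$.
\item[(b)] For every $x\in\X$,
\[
\sum_y\big[M_r(t)-M_r^{(m,n)}(t)\big]_{x,y}\le2^{-n}+\P_x(\mathcal E_r,\ \lambda^*>2^m).
\]
\item[(c)] If $(m',n')$ is admissible, $n'\ge n$ and $m'\ge m+C_0T(n)$, then $M_r^{(m,n)}(t)\le M_r^{(m',n')}(t)$.
\end{enumerate}
\end{proposition}

Chaining these approximations by means of part (c) gives the main result. As with the skeletoid, the rule depends only on the budget $s$ and requires no advance bound on the rates.

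\begin{theorem}\label{thm:main}
For every $\eta\in(0,1]$ there is a constant $C_\eta$, depending only on $\eta$, and a rule that assigns to every non-explosive $Q$ non-negative matrices $M_r^{(s)}(t)$, for $s\in\Z_+$ and $r\in\Z_+\cup\{\infty\}$, with the following properties.
\begin{enumerate}
\item[(i)] $M_r^{(s)}(t)$ is computed from $tQ|_{\X_r}$ with at most $s$ multiplications of matrices of order at most $|\X_r|$. The scalar coefficients depend only on $s$ and $\eta$.
\item[(ii)] The collection is doubly monotone, and $M_\infty^{(s)}(t)\uparrow M(t)$.
\item[(iii)] If $n\ge2$ and $s\ge C_\eta T(n)$, then for all $r$ and $x$,
\begin{equation}\label{eq:main}
\sum_y\big[M_r(t)-M_r^{(s)}(t)\big]_{x,y}\le2^{-n}+\P_x\big(\mathcal E_r,\ \lambda^*>2^{s/(1+\eta)}\big).
\end{equation}
\end{enumerate}
In particular, $\|M_r(t)-M_r^{(s)}(t)\|_\infty\le2^{-n}$ as soon as
\begin{equation}\label{eq:rule}
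s\ge\max\{(1+\eta)\log_2\lambda_r,\ C_\eta T(n)\}.
\end{equation}
\end{theorem}

By Proposition~\ref{prop:T}, for large $s$ the term $2^{-n}$ in \eqref{eq:main} can be replaced by
\[
\exp\big(-\exp(c_\eta\sqrt{s\log s})\big)
\]
for some $c_\eta>0$. The bound does not involve the number of states. Unlike the bound in Proposition~\ref{prop:skeletoid}, it also tends to zero uniformly in $r$ when the rates are unbounded, because it involves only the rates that the path encounters.

\subsection{Lower bounds and comparisons}

Call a method \emph{local} if it starts from $I$ and $Q$, and each of its steps does one of two things. Either it multiplies two earlier matrices, or it forms, by any rule and at no charge, a matrix that vanishes wherever all the earlier ones vanish. Polynomial methods, the skeletoid, the construction \eqref{eq:level} and entry-wise maxima of these are all local.

\begin{proposition}\label{prop:lower}
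Let $\lambda\ge8$ and $n\ge4$. Suppose that, for every finite conservative $Q$ with $t\max_x(-q_{x,x})\le\lambda$, a method uses at most $s$ matrix multiplications and approximates $e^{tQ}$ to within $2^{-n}$ in $\|\cdot\|_\infty$.
\begin{enumerate}
\item[(a)] If the method is local, then $s\ge\log_2\lambda-1$ and $s\ge\log_2n-\log_2\log_2n-O(1)$.
\item[(b)] If it evaluates a fixed polynomial of cost at most $s$ at $tQ$, then also $s\ge c\,T(n)$, for an absolute constant $c>0$.
\item[(c)] If it is the skeletoid with $s$ squarings, then $s\ge2\log_2\lambda+n-3$.
\end{enumerate}
\end{proposition}

Parts (a) and (b) do not assume monotonicity. They show that \eqref{eq:rule} is optimal among polynomial methods up to a constant factor, jointly in $\lambda$ and $n$. For fixed $n$ and $\lambda\to\infty$, it is asymptotically within a factor $1+\eta$ of the best local method. Part (c) shows that a sharper analysis of the skeletoid could not have produced the improvement.

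\subsection{Non-negative unbiased estimators}

Consider a reaction network with polynomial propensities, and build $\X_{r+1}$ by adding the lattice neighbors of $\X_r$. Then $\lambda_r$ grows at most polynomially in $r$, so the first hypothesis below holds. The second is the truncation hypothesis of \citet[Prop.~5]{bbc21}.

\begin{proposition}\label{prop:variance}
Fix $x,y\in\X$. Suppose that, for some $c_0,d\ge1$ and $c_1,\rho>0$, and all $r\in\Z_+$,
\[
\lambda_r\le c_0(r+1)^d,\qquad M(t)_{x,y}-M_r(t)_{x,y}\le c_1e^{-\rho r}.
\]
There is a sequence $s_r$ such that the estimator \eqref{eq:oste} with $a_r=M_r^{(s_r)}(t)_{x,y}$ is non-negative, is unbiased for $M(t)_{x,y}$, and satisfies \eqref{eq:ostevar} with $c=c_1+1$. Its expected number of matrix multiplications is $O(\log^2\omega/\log\log\omega)$ as $\omega\to\infty$.
\end{proposition}

Variance $v$ is therefore reached with $o((\log\log(1/v))^2)$ multiplications on average. With the same truncations, the guarantee obtained from Proposition~\ref{prop:skeletoid} calls for order $\log(1/v)$.

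\section{Related work}\label{sec:related}

The closest work is \citet{bbc21}, from which we take the notion of double monotonicity, the estimator, and the probabilistic reading of truncation. They also prove that uniformization is doubly monotone when the rates are globally bounded, and our proof of Proposition~\ref{prop:level}(a) uses the same path-counting argument. Measuring the truncation error by the killed probability mass is the idea behind finite state projection \citep{mk06}.

Shifting a rate matrix to make it non-negative, and then combining a Taylor polynomial with scaling and squaring, is studied by \citet{xy13}, \citet{sgx14} and \citet{sherlock21}. For a fixed finite matrix this gives an entry-wise lower bound. With the evaluation scheme of \citet{ps73} and a well-chosen number of squarings \citep[cf.][]{smith89}, error $2^{-n}$ costs $\log_2\lambda+O((n+\log\lambda)^{1/3})$ multiplications. Theorem~\ref{thm:main} replaces this power of $n$ by $o(\log^2n)$. Other recent schemes save multiplications at fixed working precision, without regard to monotonicity \citep{bbc17,jfr21,sastre25}.

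For scalars, \citet{brent76} computes the logarithm through Landen transformations and inverts it by Newton's method. \citet{bb88} study the number of exact arithmetic operations needed by such algorithms. Answering one of their questions, \citet{ahrendt99} obtains $O(\log^2n)$ for the exponential, the best earlier bound we know of. Proposition~\ref{prop:T} follows Brent's general plan, with corrections of growing order. The program in its proof uses $O(\log^2n/\log\log n)$ operations even when additions are counted. It relies on precomputed constants that depend on $n$, as is customary for matrix functions, and we claim the improvement in that model only.

The logarithm routine that we use (Lemma~\ref{lem:log}) combines Landen's transformation with Poisson summation. It is an auxiliary tool, proved here for completeness, and we do not claim it as a contribution. Composing low-degree maps with precomputed elliptic coefficients is also the basis of the method of \citet{nf16} for the matrix sign function. The coefficient estimate in Lemma~\ref{lem:base} is a saddle-point bound in the sense of \citet[Ch.~VIII]{fs09}. We know of no earlier result like Proposition~\ref{prop:soft}.

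\section{Conclusions}\label{sec:conclusions}

Among polynomial methods, double monotonicity changes the cost of approximating a transition function by at most a constant factor. Relative to the skeletoid, the number of multiplications needed for $n$ bits falls from linear in $n$ to $o(\log^2n)$, the coefficient of $\log_2\lambda$ is essentially halved, and the error bound covers unbounded rates.

Two questions remain. First, the exact order of $T(n)$ is unknown: it lies between $\log n$ and $\log^2n/\log\log n$. Any progress on this scalar problem carries over directly to Theorem~\ref{thm:main}. Second, our constants are large and the evaluation of $G_{m,n}$ involves subtraction. We have neither analyzed rounding errors nor run experiments, and we do not claim a speed-up in double precision. A numerically stable form of soft truncation would be needed for that.

\appendix

\section{Proofs}\label{app:proofs}

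Auxiliary symbols are local to each proof, and $\log$ is the principal branch of the natural logarithm.

\begin{lemma}\label{lem:log}
There is a constant $c\ge1$ such that, for all large $n$, some real polynomial $\ell_n$ of cost $O(\log n)$ satisfies
\[
|\ell_n(w)-\log(1+w)|\le2^{-n}\qquad\text{for all complex }|w|\le n^{-c}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Landen's transformation.} For $h>0$, define the meromorphic functions
\[
Z_h(u):=\lim_{J\to\infty}\sum_{|j|\le J}\tanh(u+jh),\qquad
P_h(u):=Z_h'(u)=\sum_{j\in\Z}\sech^2(u+jh),
\]
and let $\Gamma:=h\Z+i\pi\Z$. The function $Z_h$ is odd, has period $i\pi$, and satisfies $Z_h(u+h)=Z_h(u)+2$. Its poles lie at $i\pi/2+\Gamma$ and are simple with residue $1$. Hence $P_h$ is an even elliptic function of order two for $\Gamma$. Put
\[
c_h:=-P_h\big(\tfrac h2+\tfrac{i\pi}2\big)=\sum_{j\in\Z}\sinh^{-2}\big((j+\tfrac12)h\big),\qquad Y:=P_h+c_h.
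\]
Since $Y$ is even and vanishes at the half-period $h/2+i\pi/2$, this zero is double. It is therefore the only zero modulo $\Gamma$. So $Y(u)Y(u+h/2)$ is elliptic without poles, and equals the real constant $\kappa_h:=Y(0)Y(h/2)$.

Next, $Z_{h/2}-2Z_h$ and $Y'/(2Y)$ are both odd and $\Gamma$-periodic. Modulo $\Gamma$, each has exactly two poles, both simple, with residue $-1$ at $i\pi/2$ and $+1$ at $h/2+i\pi/2$. Their difference is an odd constant, hence zero. Using also $P_{h/2}(u)=P_h(u)+P_h(u+h/2)$, we obtain
\begin{equation}\label{eq:landen}
\begin{gathered}
Z_{h/2}=2Z_h+\frac{P_h'}{2(P_h+c_h)},\qquad
P_{h/2}=P_h-c_h+\frac{\kappa_h}{P_h+c_h},\\
P_{h/2}'=P_h'\left(1-\frac{\kappa_h}{(P_h+c_h)^2}\right).
\end{gathered}
\end{equation}
No denominator vanishes in the strip $|\operatorname{Im}u|<\pi/2$.

\emph{Step 2: a rational approximation.} Let $H$ be the power of two in $[n,2n)$. Apply the recursion \eqref{eq:landen} for $h=H,H/2,\dots,2/H$ to three indeterminates $(Z,P,P')$. This takes $2\log_2H$ steps, each with a bounded number of arithmetic operations. The first output has the form $H^2Z+P'\phi(P)$, where $\phi$ is a real rational function. Thus, in the strip,
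\begin{equation}\label{eq:chain}
Z_{1/H}(u)=H^2Z_H(u)+P_H'(u)\,\phi(P_H(u)).
\end{equation}
The Fourier transform of $\sech^2$ is $\pi\xi/\sinh(\pi\xi/2)$. Applying Poisson summation to $P_{1/H}$ and integrating from $0$ gives, for $|\operatorname{Im}u|\le1$,
\begin{equation}\label{eq:poissonsum}
Z_{1/H}(u)=2Hu+2\pi H\sum_{k\ge1}\frac{\sin(2\pi kHu)}{\sinh(\pi^2kH)}=2Hu+O(He^{-2H}),
\end{equation}
where we used $\pi^2-2\pi>2$. At the other end of the recursion, the defining series shows that $Z_H-\tanh$ and its first two derivatives are $O(e^{-2H})$ on $|u-1|\le1/2$.

The derivative of $\sech^2$ at $1$ is non-zero, so $\sech^2$ is bi-Lipschitz on $|u-1|\le2a$ for some absolute $a\in(0,1/4)$. Let $|v-1|\le a$. For large $H$, Rouch\'e's theorem gives a point $u=v+O(e^{-2H})$ with $P_H(u)=\sech^2v$. At this point $|P_H'(u)|$ is bounded away from zero, so \eqref{eq:chain} and \eqref{eq:poissonsum} imply $\phi(\sech^2v)=O(H^2)$.

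Put $z=e^{2v}$ and $\tau=(z-1)/(z+1)=\tanh v$, and define the rational function
\[
R(z):=H^{-1}\big[H^2\tau-2\tau(1-\tau^2)\,\phi(1-\tau^2)\big].
\]
We have $1-\tau^2=P_H(u)$ exactly, while $\tau=Z_H(u)+O(e^{-2H})$ and $-2\tau(1-\tau^2)=P_H'(u)+O(e^{-2H})$. Therefore
\[
R(z)=H^{-1}Z_{1/H}(u)+O(He^{-2H})=2v+O(He^{-2H}).
\]
So there is an absolute $b\in(0,1)$ such that, for large $n$, $|R(z)-\log z|\le2^{-n-1}$ on the disk $|z-e^2|\le2b$. In particular $|R|\le4$ there.

\emph{Step 3: removing the divisions.} Carry numerators and denominators separately through the $O(\log n)$ operations that compute $R$. This gives $R=U/V$ for real polynomials $U$ and $V\ne0$ of cost $O(\log n)$. Their degrees are at most some integer $1\le D=n^{O(1)}$.

Choose a real $z_0\in[e^2-b,e^2+b]$ at distance at least $b/(2D)$ from all zeros of $V$. This is possible because the excluded part of the interval has length at most $b$. Put $y:=1-V(z)/V(z_0)$. For $|z-z_0|\le b/(8D^2)$, factoring $V$ shows that $|y|\le(1+\frac1{4D})^D-1<\frac12$. With $k=\lceil\log_2(n+3)\rceil$, the polynomial
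\[
\widetilde R(z):=\frac{U(z)}{V(z_0)}\prod_{j=0}^{k-1}\big(1+y^{2^j}\big)=R(z)\big(1-y^{2^k}\big)
\]
has cost $O(\log n)$ and is within $2^{-n}$ of $\log z$ on this smaller disk. Take $\ell_n(w):=\widetilde R(z_0(1+w))-\log z_0$. Since $z_0<9$, the required bound holds for $|w|\le b/(72D^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:T}}]
Let $p$ attain $T(n)$ and have degree $d$. Cauchy's estimate for the coefficient of $z^{d+1}$ in $e^z-p(z)$ gives $2^n\le(d+1)!\le2^{d^2}$. Hence $2^{T(n)}\ge d\ge\sqrt n$, which is the lower bound.

We next show that there are absolute constants $C$ and $n_0\ge4$ such that
\begin{equation}\label{eq:newton}
T(kn)\le T(n)+C(k+\log n)\qquad\text{for integers }n\ge n_0,\ 1\le k\le n.
\end{equation}
Let $\ell=\ell_{2kn}$ and $a=(2n^2)^{-c}$, with $c$ as in Lemma~\ref{lem:log}. For $|z|\le a/4$, put $y=p(z)$ and $\delta=z-\ell(y-1)$. For large $n$ we have $|y-1|\le a/2+2^{-n}\le a$, and so $|\ell(y-1)-\log y|\le2^{-2kn}$. Also $|z-\log y|\le2\cdot2^{-n}$, and hence $|\delta|\le3\cdot2^{-n}\le2^{-n/2}$. It follows that
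\[
\widetilde p(z):=y\sum_{j=0}^{4k}\frac{\delta^j}{j!}
=ye^\delta\big(1+O(2^{-2kn})\big)=e^z\big(1+O(2^{-2kn})\big),
\]
with absolute implied constants. Let $J=n^{O(1)}$ be the least power of two that is at least $4/a$. On the unit disk, $\widetilde p(z/J)^J$ differs from $e^z$ by $O(J2^{-2kn})$, which is at most $2^{-kn}$ for large $n$. The cost of this polynomial is at most $T(n)+\cost(\ell)+4k+\log_2J$. This proves \eqref{eq:newton}. For fixed $k$, \eqref{eq:newton} and the lower bound give $T(kn)=O(T(n))$.

Finally, define $n_{i+1}=n_i\lceil\log_2n_i\rceil$, starting from $n_0$ and stopping at the first $n_i\ge n$. Write $L=\log_2n$. By \eqref{eq:newton}, each step increases $T$ by $O(L)$. Each step increases $\log_2n_i$ by at least $1$, and by at least $\frac12\log_2L$ once $\log_2n_i\ge\sqrt L$. There are therefore $O(\sqrt L+L/\log L)$ steps, and $T(n)=O(L^2/\log L)$.
\end{proof}

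\begin{lemma}\label{lem:base}
For every $n\ge2$ there is a polynomial $g(z)=\sum_jw_jz^j/j!$ of cost $O(T(n))$ such that $0\le w_j\le1$ for all $j$, and $w_j\ge1-2^{-n}$ for $j\le n$.
\end{lemma}

\begin{proof}
For bounded $n$ the Taylor polynomial of degree $n$ suffices, so assume that $n$ is large. Write $f_j$ for the coefficient of $z^j$ in a power series $f$, and write $f\preceq\tilde f$ if $f_j\le\tilde f_j$ for all $j$.

\emph{Step 1: parameters.} Let $p$ attain $T(5n)$, let $\ell=\ell_{6n}$, and put $D:=2^{\cost(p)+\cost(\ell)}$. With $c\ge1$ as in Lemma~\ref{lem:log}, define
\[
K:=\big\lceil\max\{2D,(6n)^c\}\big\rceil,\qquad R:=K^2,\qquad b:=K^3,\qquad N:=K^4,\qquad d:=n+1.
\]
Since $K\ge6n$, we have $bd\le N/2$ and $R\le N/2$. By Lemma~\ref{lem:log} and Proposition~\ref{prop:T}, $\log N=O(T(n))=o(n)$. We may therefore assume that $N+1\le2^n$. Put
\[
y:=1+z/N,\qquad B(z):=y^N,\qquad \xi:=4\cdot2^{-5n},\qquad \theta:=2^{-n-1}.
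\]
Then $0\le B_j\le1/j!$ for all $j$, and $(N+1)\xi\le\theta$.

\emph{Step 2: a correction factor of low degree.} Let
\[
E(z):=p\big(z-N\ell(z/N)\big),
\]
a polynomial of degree at most $D$. Suppose that $|z|\le R$. Then $|z/N|\le1/R\le(6n)^{-c}$, and
\[
|z-N\log y|\le\frac{|z|^2}{2N(1-1/R)}\le\frac23,\qquad
N|\ell(z/N)-\log y|\le N2^{-6n}\le2^{-5n}.
\]
The argument of $p$ thus lies in the unit disk, and
\begin{equation}\label{eq:Einside}
|E(z)-e^z/B(z)|\le(1+e)2^{-5n}\le\xi\qquad(|z|\le R).
\end{equation}
In particular $|E|\le e^{2/3}+\xi\le2$ on $|z|=R$. The maximum principle, applied to $z^{-D}E(z)$ outside the disk, gives
\begin{equation}\label{eq:Eoutside}
|E(z)|\le2(|z|/R)^D\qquad(|z|\ge R).
\end{equation}

\emph{Step 3: damping $B$.} Let
\[
V(z):=(y^b-1)^d,\qquad \Phi(z):=y^{N-bd}\big(y^{bd}-V(z)\big).
\]
Since $0\preceq y^b-1\preceq y^b$, we have $0\preceq V\preceq y^{bd}$ and $0\preceq\Phi\preceq B$. Moreover $z^d$ divides $V$, and $\deg\Phi\le N-b$. For $|z|=u$, non-negativity of the coefficients and Bernoulli's inequality give
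\begin{equation}\label{eq:Phi}
\frac{|\Phi(z)|}{B(u)}\le\frac{\Phi(u)}{B(u)}
=1-\big(1-(1+u/N)^{-b}\big)^d\le\min\big\{1,\ d(1+u/N)^{-b}\big\}.
\end{equation}

\emph{Step 4: the target series.} On $|z|<N$, define
\[
f(z):=e^z\Phi(z)/B(z),\qquad F(z):=e^zy^{-bd}.
\]
The identity $(N+z)F'=(N-bd+z)F$ yields
\[
N(j+1)F_{j+1}=(N-bd-j)F_j+F_{j-1},\qquad F_0=1,\quad F_{-1}=0.
\]
As $bd\le N/2$, induction shows that $F_j\ge0$ for $j\le N/2$. Now $f=F\cdot(y^{bd}-V)$ and $e^z-f=F\cdot V$, and in both products the second factor has non-negative coefficients. Since $z^{n+1}$ divides $V$, we conclude that
\begin{equation}\label{eq:target}
0\le f_j\le1/j!\quad(j\le N/2),\qquad f_j=1/j!\quad(j\le n).
\end{equation}

\emph{Step 5: the coefficients of $\Phi E$.} For $0\le j<N$, let $u_j:=Nj/(N-j)$. The ratio $B_ju_j^j/B(u_j)$ is the probability that a $\mathrm{Binomial}(N,j/N)$ variable equals its mode $j$, so it is at least $1/(N+1)$. By Cauchy's estimate, any function $h$ analytic near the disk $|z|\le u_j$ satisfies
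\begin{equation}\label{eq:saddle}
\max_{|z|=u_j}|h(z)|\le\xi B(u_j)\quad\Longrightarrow\quad|h_j|\le(N+1)\xi B_j\le\theta B_j.
\end{equation}
For $j=0$ this is immediate. There are three cases.

\begin{itemize}
\item Suppose that $j<N$ and $u_j\le R$. By \eqref{eq:Einside} and \eqref{eq:Phi}, the premise of \eqref{eq:saddle} holds for $h=\Phi E-f=\Phi\cdot(E-e^z/B)$. Hence
\[
|(\Phi E)_j-f_j|\le\theta B_j.
\]
Here $j\le u_j\le R\le N/2$, so \eqref{eq:target} applies. This case includes every $j\le n$, since then $u_j\le2n\le R$.

\item Suppose that $j<N$ and $u_j>R$. By \eqref{eq:Eoutside} and \eqref{eq:Phi}, for $|z|=u\ge R$,
\[
|\Phi(z)E(z)|\le2d\,\psi(u)B(u),\qquad \psi(u):=(u/R)^D(1+u/N)^{-b}.
\]
The logarithmic derivative of $\psi$ is $D/u-b/(N+u)$. It is non-positive for $u\ge R$, because $D(1+N/u)\le D(1+R)\le KR=b$. Therefore
\[
\psi(u)\le\psi(R)=(1+1/R)^{-KR}\le2^{-K}\le2^{-6n}.
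\]
Since $d\le2^n$, we get $2d\,\psi(u)\le\xi$, and \eqref{eq:saddle} gives $|(\Phi E)_j|\le\theta B_j$.

\item Suppose that $j\ge N$. Then $(\Phi E)_j=0$, because $\deg(\Phi E)\le N-b+D<N$.
\end{itemize}

\emph{Step 6: conclusion.} Define
\[
g:=\frac{\Phi E+\theta B}{1+2\theta}.
\]
In all three cases,
\[
0\le(\Phi E+\theta B)_j\le\frac1{j!}+2\theta B_j\le\frac{1+2\theta}{j!},
\]
so $0\le w_j\le1$. For $j\le n$ we have $(\Phi E+\theta B)_j\ge f_j=1/j!$, so $w_j\ge1/(1+2\theta)\ge1-2^{-n}$. The polynomials $B$ and $\Phi$ are formed from a bounded number of powers with exponents at most $N$. Hence $\cost(g)\le\cost(p)+\cost(\ell)+O(\log N)=O(T(n))$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:soft}}]
Let $J=2^m$ and $n=m+k+1$. Take $g$ from Lemma~\ref{lem:base} and put $G(z):=g(z/J)^J$. This costs at most $m+O(T(n))$. By the multinomial theorem,
\[
W_j=\E\prod_{i=1}^Jw_{N_i},
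\]
where $N_1,\dots,N_J$ are the occupation numbers when $j$ balls are placed independently and uniformly in $J$ boxes. Thus $0\le W_j\le1$. For $j\le J$,
\[
\P(N_i>n)\le\binom j{n+1}J^{-(n+1)}\le\frac1{(n+1)!}\le2^{-n}.
\]
So with probability at least $1-J2^{-n}$ all the $N_i$ are at most $n$. On that event the product is at least $1-J2^{-n}$. Hence $W_j\ge1-2J2^{-n}=1-2^{-k}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:level}}]
Write $S=S_{r,m}$ and $A=\Lambda I+tQ|_S$. This matrix is non-negative, with row sums at most $\Lambda$. By \eqref{eq:killed} and \eqref{eq:level},
\begin{equation}\label{eq:series}
M[S]=e^{-\Lambda}\sum_j\frac{A^j}{j!},\qquad
M_r^{(m,n)}(t)=e^{-\Lambda}\sum_jW_j\frac{A^j}{j!}.
\end{equation}
For $0\le\mu\le\Lambda$, Markov's inequality applied to $2^{\Poi(\mu)}$ gives
\begin{equation}\label{eq:tail}
\P(\Poi(\mu)>4\Lambda)\le e^\mu2^{-4\Lambda}\le2^{-2\Lambda}\le\sigma,
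\end{equation}
where the last step uses $m+n\le2\Lambda$.

(a) Since $0\le W_j\le1$, \eqref{eq:series} gives $0\le M_r^{(m,n)}(t)\le M[S]\le M_r(t)$. Each entry of $A^j$ is a sum, over paths in $S$, of products of entries of $\Lambda I+tQ$. Passing from $r$ to $r'$ enlarges $S$ and leaves $\Lambda$ and the weights unchanged, so it only adds non-negative terms.

(b) The row sums of $A^j$ are at most $\Lambda^j$. By \eqref{eq:weights}, \eqref{eq:series} and \eqref{eq:tail}, every row sum of $M[S]-M_r^{(m,n)}(t)$ is at most
\[
\sum_j(1-W_j)e^{-\Lambda}\frac{\Lambda^j}{j!}\le2\sigma+\P(\Poi(\Lambda)>8\Lambda)\le3\sigma\le2^{-n}.
\]
A path stays in $S$ exactly when $\mathcal E_r$ occurs and $\lambda^*\le\Lambda$. Row $x$ of $M_r(t)-M[S]$ therefore sums to $\P_x(\mathcal E_r,\ \lambda^*>\Lambda)$. Adding the two contributions proves (b).

(c) Use primes for the objects attached to $(m',n')$ and the same $r$, and let $\mu=\Lambda'-\Lambda$. Then $S\subseteq S'$ and $A'|_S=A+\mu I$. Discard the paths that leave $S$, and expand the powers of $A+\mu I$ by the binomial theorem. This gives
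\[
M_r^{(m',n')}(t)\ge e^{-\Lambda'}\sum_iW_i'\frac{(A+\mu I)^i}{i!}
=e^{-\Lambda}\sum_j\frac{A^j}{j!}\sum_{l\ge0}W'_{j+l}\,e^{-\mu}\frac{\mu^l}{l!}.
\]
By \eqref{eq:series}, it suffices to show that the inner sum is at least $W_j$ for every $j$.

By \eqref{eq:levelcost} and the hypothesis on $m'$, we have $\deg G_{m,n}\le2^{m'}=\Lambda'$. So $W_j=0$ for $j>\Lambda'$, and there is nothing to prove for those $j$. For $j\le\Lambda'$, apply \eqref{eq:weights} and \eqref{eq:tail} to the pair $(m',n')$. The inner sum is then at least
\[
(1-2\sigma')\,\P(\Poi(\mu)\le4\Lambda')\ge1-3\sigma'.
\]
Since $m'\ge m+3$ and $n'\ge n$, we have $\sigma'\le\sigma/8$. Thus $1-3\sigma'\ge1-\sigma\ge W_j$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $\gamma=\eta/4$, so that $(1+\gamma)^2<1+\eta$, and define $m_{i+1}=\lceil(1+\gamma)m_i\rceil$. Choose the integer $m_0\ge2$, depending only on $\eta$, so large that $m_{i+2}\le(1+\eta)m_i$ for all $i$, and $C_0T(m)\le\gamma m$ for all $m\ge m_0$. This is possible because $T(m)=o(m)$. Put
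\[
n_i:=\max\{n:\ C_0T(n)\le\gamma m_i\},
\]
which is finite because $T(n)\to\infty$. The sequence $n_i$ is non-decreasing, $n_i\ge m_i$, and $\log_2n_i\le2T(n_i)\le m_i$. So each pair $(m_i,n_i)$ is admissible, and
\begin{equation}\label{eq:gap}
m_i+C_0T(n_i)\le m_{i+1}.
\end{equation}
Define $M_r^{(s)}(t):=0$ for $s<m_1$, and
\[
M_r^{(s)}(t):=M_r^{(m_i,n_i)}(t)\qquad\text{for }m_{i+1}\le s<m_{i+2}.
\]

Part (i) follows from \eqref{eq:levelcost} and \eqref{eq:gap}. Proposition~\ref{prop:level}(a) gives monotonicity in $r$ and $0\le M_r^{(s)}(t)\le M_r(t)$. Proposition~\ref{prop:level}(c), together with \eqref{eq:gap}, gives monotonicity in $s$.

For (iii), put $C_\eta:=\max\{m_1,\,2C_0/\gamma\}$ and let $s\ge C_\eta T(n)$. Then $s\ge m_1$, so $m_{i+1}\le s<m_{i+2}$ for some $i$. For this $i$ we have $m_i>s/(1+\eta)\ge s/2$. Hence $C_0T(n)\le\gamma s/2\le\gamma m_i$, which means that $n_i\ge n$. Now \eqref{eq:main} follows from Proposition~\ref{prop:level}(b).

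Since $\lambda^*<\infty$ almost surely, letting $s\to\infty$ and then $n\to\infty$ in \eqref{eq:main} shows that $M_r^{(s)}(t)\to M_r(t)$ entry-wise for every $r\le\infty$. This completes (ii). Finally, $\lambda^*\le\lambda_r$ on $\mathcal E_r$, so the probability in \eqref{eq:main} vanishes under \eqref{eq:rule}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
(a) For $0<\mu\le\lambda$, consider the chain on $\{0,\dots,2^s+1\}$ that jumps from $x$ to $x+1$ at rate $\mu/t$, with the last state absorbing. By induction, all matrices available after $k$ multiplications vanish outside the band $0\le y-x\le2^k$. The output therefore vanishes at position $(0,2^s+1)$, where the true entry is $\P(\Poi(\mu)>2^s)$. Hence
\[
\P(\Poi(\mu)>2^s)\le2^{-n}.
\]
Take $\mu=\lambda$. If $2^s<\lambda/2$, Chebyshev's inequality makes the left side at least $1-4/\lambda\ge1/2$, a contradiction. This is the first bound. Taking $\mu=1$ gives $(2^s+1)!\ge2^n/e$. So $(2^s+1)\log_2(2^s+1)\ge n-2$, which yields the second bound.

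(b) Let $p$ be the polynomial, and take $tQ=\Pi-I$, where $\Pi$ is the matrix of a cycle of length $k\ge2$. The spectral radius is at most the norm, so $|p(\zeta-1)-e^{\zeta-1}|\le2^{-n}$ for every $k$-th root of unity $\zeta$. Since $k$ is arbitrary, continuity and the maximum principle give $|e\,p(z-1)-e^z|\le2^{-(n-2)}$ on the unit disk. Thus $s\ge T(n-2)$. By Proposition~\ref{prop:T}, $T(n)\le T(2(n-2))=O(T(n-2))$.

(c) Use the chain from (a) with $\mu=\lambda$, and put $u=\lambda2^{-s}$. Row $0$ of the skeletoid sums to the probability of at most one jump in each subinterval. Such paths never reach the absorbing state, so this probability is $(e^{-u}(1+u))^{2^s}$. It must be at least $1-2^{-n}$, and therefore
\[
2^s\big(u-\log(1+u)\big)\le-\log(1-2^{-n})\le2^{1-n}.
\]
Since $u-\log(1+u)\ge\frac14\min\{u,u^2\}$, we obtain $\min\{\lambda,\lambda^22^{-s}\}\le2^{3-n}$. As $\lambda>2^{3-n}$, this forces $\lambda^22^{-s}\le2^{3-n}$, which is the claim.
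\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:variance}}]
Apply Theorem~\ref{thm:main} with $\eta=1$, and set
\[
s_r:=\Big\lceil\max\big\{2\log_2\big(c_0(r+1)^d\big),\ C_\eta T\big(\lceil\rho r/\log2\rceil+2\big)\big\}\Big\rceil.
\]
This sequence is non-decreasing, and Proposition~\ref{prop:T} shows that $s_r=O(\log^2r/\log\log r)$. By double monotonicity, $a_r$ is non-decreasing. Put $\alpha=M(t)_{x,y}$. By \eqref{eq:rule} and the truncation hypothesis,
\[
0\le a_{r+1}-a_r\le\alpha-a_r\le(c_1+1)e^{-\rho r}.
\]
The claims about sign, mean and variance now follow from the properties of \eqref{eq:oste} recalled in Section~\ref{sec:background}.

The estimator evaluates at most three terms of the sequence, so it uses at most $3s_{\omega+\nu+1}\le3(s_{2\omega}+s_{2\nu+2})$ multiplications. The expectation $\E[s_{2\nu+2}]$ is finite and does not depend on $\omega$, which gives the stated bound.
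\end{proof}

\end{document}
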